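# The Price of Not Knowing the Opponent: Offline and Online Querying in Automated Negotiation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A negotiating agent can query its user before the negotiation (offline) or while it unfolds (online). We determine how much this choice can matter. We consider truthful parties with linear additive utilities over $n$ issues, known value functions and independent unknown weights. They seek a deal that maximizes the sum or the product of their utilities to within $\varepsilon$. Our benchmark is an informed agent, which is told the preferences of all other parties and may ask its own user arbitrary yes/no questions. For every compact set of deals and a broad class of priors, we give a $k$-round protocol of outcome comparisons that matches this benchmark in expectation, for all parties at once, up to an additive term. For two parties with uniform priors, large $n$, $0<\varepsilon\le n^{-1/2}$ and $k$ at most a small constant times $n$, the optimal additive term, in the worst case over sets of deals, has order $n\log n+(n/k)\log(1/\varepsilon)$. In particular, for small $\varepsilon$, offline elicitation can require $\Omega(n)$ times as many queries as online elicitation, even if it may ask arbitrary questions.**

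## I. Introduction

Which preferences of a user matter in a negotiation depends on the other side. An agent that knew its opponent could concentrate on the few trade-offs that decide the deal. In practice both sides start out uncertain, and each would like the other to answer questions first.

Online methods respond by interleaving queries with the negotiation [2], [3]. Offline methods complete the interview beforehand. Magra, Baarslag and Spreij [1] formalized the offline approach, and their algorithm OQS-n gains one bit about the issue weights from every outcome comparison. They left open how such a reduction of uncertainty relates to negotiation performance.

For a single user, several query bounds are known. All weights can be learned to accuracy $\varepsilon$ with $O(n\log(n/\varepsilon))$ comparisons [4]. The best of $N$ alternatives can be found for every user with roughly $n\log N$ linear queries [5], or with comparisons of feasible alternatives if these are Boolean [6]. In the plane, point location can approach the entropy bound in expectation [7].

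With several parties, work on mediation [8] and on the communication needed for efficient allocation [9] gives convergence guarantees and worst-case bounds. For an individual problem there is a natural lower bound, the cut-set bound of interactive coding [10]: a party must answer at least as many questions as it would if all other inputs were known. In general this bound is far from attainable. The inner product modulo 2 of two strings takes one question when either string is known, and linearly many otherwise [11].

We show that for utilitarian and Nash bargaining this bound is attainable up to an additive term, with comparisons only, and we determine how the term depends on the amount of interaction. Section II defines the term, $P(n,k,\varepsilon)$, for two parties with uniform priors and protocols with $k$ rounds. Offline elicitation is the case $k=1$. For large $n$, $0<\varepsilon\le n^{-1/2}$ and $k\le cn$, where $c>0$ is an absolute constant, we prove

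$$P(n,k,\varepsilon)\asymp n\log n+\frac nk\log\frac1\varepsilon. \tag{1}$$

Section III gives the upper bound. It extends to any number of parties and rounds, to all regular priors (Definition 1), and to each party separately against every fixed profile of opponents. Section IV gives the matching lower bounds. We know of no earlier guarantee of this kind for negotiation.

Several tools are borrowed. Our stopping rule is a maximum regret criterion [12]. Measuring differences between surviving alternatives in phases is familiar from linear bandits [13], and volume arguments for directional cuts from contextual search [14]. The symmetric neighborhoods in our analysis are Macbeath regions [15]. The lower bounds adapt pointer chasing [16] and Gluskin's random polytope method [17]. Round lower bounds for distributed linear programming, in a different input model, appear in [18].

## II. The Negotiation Framework

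Logarithms are in base 2, and $C$ denotes an absolute constant that may change between occurrences. There are $m$ parties and $n\ge2$ issues. Party $p$ has an unknown weight vector $\theta_p$ in the standard simplex $\Delta\subset\mathbb R^n$. The weights are drawn independently from priors $\Pi_p$. The subscript $-p$ refers to all parties other than $p$.

As in [1, Section III-A], the value functions are known and take every value in $[0,1]$. We therefore identify a *deal* with a tuple $x=(x_1,\dots,x_m)$ of vectors in $[0,1]^n$, worth $\langle x_p,\theta_p\rangle$ to party $p$. The feasible deals form an arbitrary nonempty compact set $X$. The objective is either utilitarian welfare or the Nash product with disagreement utility zero:

$$F(x,\theta)=\sum_p\langle x_p,\theta_p\rangle\qquad\text{or}\qquad F(x,\theta)=\prod_p\langle x_p,\theta_p\rangle .$$

The *regret* of a deal is $r(x,\theta):=\max_{y\in X}F(y,\theta)-F(x,\theta)$. It is continuous, and it is convex in each $\theta_p$ separately.

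A *question* asks one party whether its weight vector lies in a given measurable set. Answers are truthful. A *comparison* is a question of the form "$\langle g,\theta_p\rangle\ge c$?". It is posed by rescaling $g-c\mathbf 1$ and presenting its positive and negative parts as two outcomes, which need not be feasible deals. For a compact set $K$, write

$$w(K,g):=\max_{\theta,\theta'\in K}\langle g,\theta-\theta'\rangle .$$

**Definition 1** (Regular prior)**.** Let $D\ge n$. A prior is *$D$-regular* if it has a density $f$ on a full-dimensional compact convex set $\Theta\subseteq\Delta$ such that

$$f(z+\lambda(\theta-z))\ge\lambda^{D-n}f(\theta)\qquad\text{for all } z,\theta\in\Theta,\ \lambda\in(0,1].$$

The uniform prior on any such $\Theta$ is $n$-regular. A Dirichlet prior with parameters $\alpha_i\ge1$ is $(\sum_i\alpha_i)$-regular. If $\ln f$ is $A$-Lipschitz in the $\ell_1$ norm, the prior is $(n+2A)$-regular, because $e^{-(1-\lambda)}\ge\lambda$. Multimodal priors are thus allowed, and our bounds will depend only on $\log D$.

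A change of variables shows that a $D$-regular prior satisfies

$$\Pi(z+\lambda(E-z))\ge\lambda^D\,\Pi(E)\qquad\text{for measurable }E\subseteq\Theta. \tag{2}$$

**Lemma 1.** Let $\Pi$ be $D$-regular, let $K\subseteq\Theta$ be compact and convex with $\Pi(K)>0$, and let $s>0$.

1) If $w=w(K,g)>0$, then for every $c$ the set $\{\theta\in K:|\langle g,\theta\rangle-c|\le sw\}$ has mass at most $4Ds\,\Pi(K)$.
2) The set $\{\theta\in K:\theta+s(K-K)\not\subseteq K\}$ has mass at most $nDs\,\Pi(K)$.

*Proof.* For the first claim, assume $s<1/4$. After changing signs if necessary, some $z\in K$ has $\langle g,z\rangle=c+h$ with $h\ge w/2$. Put $\lambda=(h-sw)/(h+sw)\ge1-4s$. The homothety with center $z$ and ratio $\lambda$ maps $K\cap\{\langle g,\cdot\rangle\ge c-sw\}$ into $K\cap\{\langle g,\cdot\rangle\ge c+sw\}$. By (2), the masses of these two sets differ by at most $(1-\lambda^D)\Pi(K)\le4Ds\,\Pi(K)$.

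For the second claim, assume $ns<1$, and let $z$ be the Lebesgue centroid of $K$. Since $K$ has dimension $n-1$, the classical centroid inequality [19] gives $-(K-z)\subseteq(n-1)(K-z)$. Hence $K-K\subseteq n(K-z)$, and every $\theta\in z+(1-ns)(K-z)$ satisfies $\theta+s(K-K)\subseteq K$. Now apply (2). □

### A. The Optimization Problem

**Definition 2** (Protocol)**.** In each *round* of a protocol, every party answers a sequence of questions. A question may depend on that party's answers so far, on all answers from earlier rounds, and on a shared random seed. The final deal is a function of all answers and the seed.

With one round, every user is interviewed adaptively but separately, which is offline elicitation. Further rounds let each interview react to what the other parties have disclosed.

**Definition 3** (Informed agent)**.** An *informed agent* for party $p$ is told $\theta_{-p}$, asks $p$ arbitrary questions, possibly at random, and then chooses a deal. Let $B_p(\varepsilon)$ be the infimum of the expected number of questions over informed agents with expected regret at most $\varepsilon$. Both expectations are over all weights and the seed.

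An informed agent can simulate any protocol. Every protocol with expected regret at most $\varepsilon$ therefore asks party $p$ at least $B_p(\varepsilon)$ questions in expectation, whatever its questions and its number of rounds.

**Problem 1.** Fix either objective, and take $m=2$ with uniform priors on $\Delta$. Let $T_p$ be the number of queries that party $p$ answers. Determine

$$P(n,k,\varepsilon):=\sup_X\ \inf\ \big(\mathbb E[T_1+T_2]-B_1(\varepsilon)-B_2(\varepsilon)\big),$$

where the infimum is over protocols that use only comparisons, have at most $k$ rounds, and almost surely return a deal of regret at most $\varepsilon$.

## III. Querying in Multi-Party Domains

Throughout this section all priors are $D$-regular.

### A. A Round-Based Algorithm

Let $K_p$ be the closed posterior set of party $p$, and let $K=\prod_pK_p$. The *contenders* and the *stake* are

$$S(K):=\{x\in X: r(x,\theta)=0\text{ for some }\theta\in K\},\qquad \operatorname{stake}(K):=\max_{x\in S(K),\,\theta\in K}r(x,\theta).$$

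For deals $x,y$ and a profile $\psi$ of the parties other than $p$, let $g_p(x,y,\psi)$ be the coefficient vector of $\theta_p$ in $F(x,\theta_p,\psi)-F(y,\theta_p,\psi)$. For welfare it is $x_p-y_p$. For the Nash product it is

$$\alpha x_p-\beta y_p,\qquad \alpha=\prod_{j\ne p}\langle x_j,\psi_j\rangle,\quad\beta=\prod_{j\ne p}\langle y_j,\psi_j\rangle. \tag{3}$$

The *median query* in direction $g$ is the comparison "$\langle g,\theta_p\rangle\ge c$?" that halves the mass of $K_p$. It exists whenever $w(K_p,g)>0$, and it has maximal information potential in the sense of [1]. Algorithm 1 asks only median queries. Its parameter $b>0$ sets the progress per round, and all its choices follow a fixed deterministic rule.

**Algorithm 1** Round-based querying

> **Input:** $X,\ \Pi_1,\dots,\Pi_m,\ \varepsilon,\ b$
>
> Set $W\leftarrow m$ and $K_p\leftarrow\Theta_p$ for all $p$. While $\operatorname{stake}(K)>\varepsilon$, run the following round.
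>
> 1. For every $p$, fix $G_p\leftarrow\{g_p(x,y,\psi):x,y\in S(K),\ \psi\in K_{-p}\}$.
> 2. For every $p$ in parallel, as long as some $g$ satisfies (a) or (b), ask the median query in direction $g$ and update $K_p$.
>    - (a) $g\in G_p$ and $w(K_p,g)>2^{-b}W/m$.
>    - (b) The objective is the Nash product, $g$ is a coordinate vector $e_i$, and $w(K_p,e_i)>\frac1{2m}\max_{\theta\in K_p}\langle e_i,\theta\rangle$.
> 3. Set $W\leftarrow2^{-b}W$.
>
> **Return** any deal in $S(K)$.

**Lemma 2.** Initially and after each round, $\operatorname{stake}(K)\le W$.

*Proof.* Initially this holds because $0\le F\le m$. Consider a round that starts with the value $W$ and shrinks $K$ to $K'$. Let $y$ be optimal at $\theta'\in K'$, and let $x$ be optimal at $\theta\in K'$. Both deals lie in $S(K)$. For $H=F(x,\cdot)-F(y,\cdot)$ we have

$$r(y,\theta)=H(\theta)\le H(\theta)-H(\theta').$$

Change $\theta'$ into $\theta$ one party at a time. The step for party $p$ changes $H$ by at most $w(K'_p,g)$ for some $g\in G_p$. This is at most $2^{-b}W/m$, since (a) no longer applies. Thus $r(y,\theta)\le2^{-b}W$. □

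**Theorem 1.** Let $0<\varepsilon<1$, or let $\varepsilon=0$ and $X$ be finite. Algorithm 1 stops almost surely, and any deal it returns has regret at most $\varepsilon$. For $\varepsilon>0$ it uses at most $\lceil\log(m/\varepsilon)/b\rceil$ rounds.

Fix a party $p$ and any weights $\varphi\in\Theta_{-p}$ of the others. Suppose an informed agent asks $T'$ questions, with $\mathbb ET'<\infty$, and has expected regret $\varepsilon'$ given $\varphi$. If $\varepsilon=0$, assume $\varepsilon'=0$ and read $0/0$ as $0$. Then for every $0<\delta\le1/2$, with probability at least $1-\delta$ over $\theta_p$ and the seed,

$$T_p\le T'+Cn\left(b+\log\frac{mD(T'+2)(1+\varepsilon'/\varepsilon)}{\delta}\right). \tag{4}$$

Moreover, averaging over the weights of all parties,

$$B_p(\varepsilon)\le\mathbb ET_p\le B_p(\varepsilon)+Cn\Big(b+\log\big(mD(B_p(\varepsilon)+2)\big)\Big). \tag{5}$$

The next two subsections prove the theorem. In them we fix $p$ and $\varphi$, and write $\theta,\Theta,\Pi$ for $\theta_p,\Theta_p,\Pi_p$.

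### B. Relevance of the Queries

If one deal is good throughout a segment around $\theta$, an informed agent has no need to locate $\theta$ on that segment. Algorithm 1 knows neither the segment nor $\varphi$. Nevertheless, its queries have limited resolution along every such segment.

**Lemma 3.** Let $\eta\ge0$, with $\eta=0$ if $\varepsilon=0$. Suppose that $\theta\pm v\in\Theta$ and that some deal $z$ satisfies $r(z,\theta\pm v,\varphi)\le\eta$ for both signs. In the run on $(\theta,\varphi)$, every query to $p$, with direction $g$ and current posterior set $K_p$, satisfies

$$|\langle g,v\rangle|\le\Lambda\,w(K_p,g),\qquad\Lambda:=7m2^b(1+\eta/\varepsilon).$$

*Proof.* Since $\theta\pm v\ge0$, we have $|v_i|\le\theta_i$ for all $i$. For a query of type (b), this gives $|v_i|\le2m\,w(K_p,e_i)$.

Now let $g=g_p(x,y,\psi)$ be of type (a). We have $w(K_p,g)>2^{-b}W/m$, and $W>\varepsilon$ by Lemma 2. It therefore suffices to show

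$$|\langle g,v\rangle|\le7(W+\eta). \tag{6}$$

For $a\in\{x,y\}$, consider the affine function $h_a=F(a,\cdot,\varphi)-F(z,\cdot,\varphi)$. The assumption on $z$ gives $h_a(\theta\pm v)\le\eta$. Since $a$ was a contender at the start of the round, Lemma 2 gives $h_a(\theta)\ge-W$. As $h_a$ is affine, it follows that $|h_a(\theta+v)-h_a(\theta)|\le W+\eta$. Subtracting the increments of $h_x$ and $h_y$ yields

$$|\langle g^*,v\rangle|\le2(W+\eta),\qquad g^*:=g_p(x,y,\varphi). \tag{7}$$

For welfare, $g=g^*$ and (6) follows.

For the Nash product, write $g=\alpha x_p-\beta y_p$ and $g^*=\alpha^*x_p-\beta^*y_p$ as in (3). In the first round,

$$|\langle g,v\rangle|\le\langle x_p,\theta\rangle+\langle y_p,\theta\rangle\le2\le2W.$$

In later rounds, rule (b) ensures that $\varphi_j\ge(1-\frac1{2m})\psi_j$ coordinatewise for all $j\ne p$. Hence $\beta=\tau\beta^*$ for some $\tau\in[0,2]$. The vector $g-\tau g^*$ is then a scalar multiple of the nonnegative vector $x_p$, so

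$$|\langle g-\tau g^*,v\rangle|\le|\langle g-\tau g^*,\theta\rangle|\le W+\tau W\le3W.$$

The middle inequality holds because $\langle g,\theta\rangle$ and $\langle g^*,\theta\rangle$ are the differences in objective value between two contenders at $(\theta,\psi)$ and $(\theta,\varphi)$. Both profiles lay in $K$ at the start of the round. Together with (7), this proves (6). □

### C. Counting the Queries

With $\varphi$ fixed, the answers of the other parties are determined by the queries they receive. The queries to $p$ therefore form a binary tree of median queries, in which every node at depth $t$ has mass $2^{-t}$.

**Lemma 4.** Consider such a tree, and let $T(\theta)\le\infty$ be the number of queries asked of $\theta$. Let $P_1,\dots,P_M\subseteq\Theta$ be compact convex sets whose pairwise intersections are null, and let $\Lambda\ge1$. Suppose that whenever $\theta\pm v\in P_j$, every query asked of $\theta$ satisfies $|\langle g,v\rangle|\le\Lambda\,w(K_p,g)$. Then for $0<\delta\le1/2$,

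$$\Pi\left(\theta\in\bigcup_jP_j,\ \ T(\theta)>\log M+Cn\log\frac{D\Lambda(\log M+2)}\delta\right)\le\delta .$$

*Proof.* Discard the null sets among the $P_j$. Fix an integer $t\ge1$ and put $s=\delta/(2D(n+4t))$. Call a point $\theta\in P_j$ with $T(\theta)\ge t$ *good* if

- $\theta+s(P_j-P_j)\subseteq P_j$, and
- each of its first $t$ queries "$\langle g,\cdot\rangle\ge c$?" has $|\langle g,\theta\rangle-c|>s\,w(K_p,g)$.

Apply Lemma 1 to each $P_j$ and to each node in the first $t$ levels of the tree. The points of $\bigcup_jP_j$ that have $T\ge t$ and are not good have total mass at most $nDs+4Dst=\delta/2$.

Put $\rho=s^2/\Lambda$. Let $\theta\in P_j$ be good, and suppose $\theta'-\theta\in\rho(P_j-P_j)$. Then $v=(s/\rho)(\theta'-\theta)$ satisfies $\theta\pm v\in P_j$. Each of the first $t$ queries asked of $\theta$ therefore has

$$|\langle g,\theta'-\theta\rangle|\le s\,w(K_p,g),$$

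and so $\theta'$ gives the same first $t$ answers as $\theta$.

Consequently, good points of $P_j$ with different answer strings are more than $\rho$ apart in the norm with unit ball $P_j-P_j$. They lie in a single unit ball of this norm. By comparing volumes, they produce at most $(1+2/\rho)^{n-1}\le(3/\rho)^n$ strings. Each string has mass $2^{-t}$, so all good points together have mass at most

$$M(3\Lambda/s^2)^n2^{-t}. \tag{8}$$

Let $A=D\Lambda(\log M+2)/\delta\ge8$ and $t=\lceil\log M+Cn\log A\rceil$. Then $t\le2CA^2$ and $1/s\le9CA^3$, so (8) is at most $(243C^2A^{7-C})^n$. This is below $\delta/2$ for a large absolute constant $C$. □

*Proof of Theorem 1.* Put $\eta=2\varepsilon'/\delta$. By Markov's inequality, the informed agent's regret exceeds $\eta$ with probability at most $\delta/2$.

Fix its seed. For $\ell\ge0$, let $Y_\ell$ be the set of deals it can choose after exactly $\ell$ questions, so that $|Y_\ell|\le2^\ell$. Keep only one deal for each distinct function $F(z,\cdot,\varphi)$ on $\Theta$. For $z\in Y_\ell$, define

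$$P_z:=\Big\{\theta\in\Theta:\ F(z,\theta,\varphi)=\max_{y\in Y_\ell}F(y,\theta,\varphi),\ \ r(z,\theta,\varphi)\le\eta\Big\}.$$

These sets are compact and convex, and their pairwise intersections are null. If $T'=\ell$ and the informed agent's regret is at most $\eta$, then $\theta$ lies in one of them.

Lemma 3 verifies the hypothesis of Lemma 4 for these sets. Apply Lemma 4 with failure probability $\delta/(2(\ell+2)^2)$, sum over $\ell$, and average over the seed. The total failure probability, including that from Markov's inequality, is at most $\delta$. Since $\Lambda\le14m2^b(1+\varepsilon'/\varepsilon)/\delta$, we obtain (4).

By compactness, some finite subset of $X$ contains a deal of regret at most $\varepsilon$ for every profile. An informed agent can ask for the best deal in this subset with a bounded number of questions. By (4) and Fubini's theorem, all $T_p$ are almost surely finite. Then $K$ changes only finitely often, while $W$ decreases geometrically, so Lemma 2 shows that the algorithm stops. The same lemma bounds the number of rounds. The stopping rule bounds the regret.

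Finally, integrating the tail bound (4) gives

$$\mathbb E[T_p\mid\varphi]\le\mathbb E\Big[T'+Cn\big(b+\log(mD(T'+2)(1+\varepsilon'/\varepsilon))\big)\ \Big|\ \varphi\Big].$$

For an agent admitted in Definition 3, the average of $\varepsilon'$ over $\varphi$ is at most $\varepsilon$. Averaging over $\varphi$, applying Jensen's inequality and taking the infimum proves the upper bound in (5). The lower bound was noted after Definition 3. □

An informed agent can always ask for the name of the best deal. Taking $\varepsilon=0$ and $b=1$ therefore gives a bound that does not depend on the margins between deals.

**Corollary 1.** For finite $X$ and $D$-regular priors, with no limit on rounds, a deal that exactly maximizes welfare, or the Nash product, can be found with

$$\log|X|+O\big(n\log(mD\log(2|X|))\big)$$

expected comparisons per party.

## IV. Lower Bounds

In this section $m=2$ and both priors are uniform on $\Delta$.

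### A. The Cost of Few Rounds

**Theorem 2.** There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le k\le(n-1)/8$ and $L:=\log(1/\varepsilon)\ge C_0k\log n$. For either objective there is a finite set $X$ such that:

1) $B_1(\varepsilon),B_2(\varepsilon)\le L$.
2) Every $k$-round protocol with expected regret at most $\varepsilon$ has $\mathbb E[T_1+T_2]\ge c_0nL/k$, even if it asks arbitrary questions.

We build a chain of $k+1$ trade-offs in which each party's position on one trade-off determines which trade-off matters next for the other party.

*Proof.* Put $d=n-1$, $\gamma=1/(10n)$ and $M=20n^2$. By Bertrand's postulate there is a prime $q$ with $2^{L/(50k)-1}\le q\le2^{L/(50k)}$. If $C_0$ is large, then $q\ge M^6$ and $\log q\ge L/(100k)$.

*Step 1: the deals.* For $v\in V:=\{0,\dots,q-1\}$, let $g_v\in\mathbb Z^n$ be the vector $(1,v,\dots,v^{d-1},0)$ with entries reduced modulo $q$. Let $p(t)=1$ for odd $t$ and $p(t)=2$ for even $t$.

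There is one deal for every $a\in\{0,\dots,q^3-1\}^{k+1}$. Its *pointers* are $v_0=0$ and $v_t=a_t\bmod q$. For $1\le t\le k+1$, define

$$s_t=q^2\langle g_{v_{t-1}},\theta_{p(t)}\rangle\in[0,q^3),\qquad Q_t=\frac{q^6+s_t^2-(s_t-a_t-\frac12)^2}{2q^6}.$$

Each $Q_t$ is affine in $\theta_{p(t)}$ and takes values in $[0,1]$. Give party $p$ the utility

$$u_p=\sum_{t:\,p(t)=p}q^{-8t}Q_t .$$

On $\Delta$ this has the form $\langle x_p,\theta_p\rangle$ with $x_p\in[0,1]^n$. This defines $X$ for the welfare objective.

Put $\sigma=q^{-8(k+2)}$ and $\kappa=\sigma/100$, so that $\varepsilon\le q^{-50k}\le\kappa^2/4$. For the Nash objective, replace $x_p$ by $(\mathbf 1+\kappa x_p)/2$. The product becomes

$$\tfrac14\big(1+\kappa(u_1+u_2)+\kappa^2u_1u_2\big),$$

so a deal with Nash regret $r'$ has regret at most $4r'/\kappa+\kappa$ for $u_1+u_2$.

In both cases, the protocol has expected regret at most $2\kappa$ for $u_1+u_2$. This regret is therefore below $\sigma$ with probability at least $0.98$. In both cases $\lceil\log|X|\rceil\le\lceil6k\log q\rceil\le L$, which proves the first claim.

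*Step 2: independent pointers.* Divide the space of the first $d$ coordinates into grid cubes of side $1/q$. The cube containing $\theta_p$ lies inside the simplex whenever the last coordinate of $\theta_p$ is at least $d/q$. This fails with probability at most $d^2/q$.

Condition on two such interior cubes, and let $\xi_{p,v}$ be the fractional part of $q\langle g_v,\theta_p\rangle$. Any $d$ distinct vectors $g_v$, restricted to their first $d$ coordinates, form an integer matrix. It is nonsingular because it is a Vandermonde matrix modulo $q$, and so it preserves the uniform distribution on $(\mathbb R/\mathbb Z)^d$. Hence, for each $p$, the variables $\xi_{p,v}$ are uniform and $d$-wise independent. So are the variables

$$f_p(v):=\lfloor q\,\xi_{p,v}\rfloor\in V .$$

Define the deal $a^*$ recursively by $a^*_t=\lfloor s_t\rfloor$. From now on $v_t$ and $s_t$ refer to this deal, so that

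$$v_t=f_{p(t)}(v_{t-1}).$$

Computing $a^*$ inspects at most $k+1\le d$ of the variables $\xi_{p,v}$, and each newly inspected one is uniform given the earlier ones. Thus, except with probability $2(k+1)/q$, every $s_t$ is at distance at least $1/q$ from the integers.

On this event, let $a$ first differ from $a^*$ at position $t$. Then $Q_t$ is larger for $a^*$ than for $a$ by at least

$$\frac{(\frac12+\frac1q)^2-(\frac12-\frac1q)^2}{2q^6}=q^{-7}.$$

Later positions contribute at most $2q^{-8(t+1)}$ in total, so the regret of $a$ is at least $q^{-8t}(q^{-7}-2q^{-8})\ge\sigma$. Combining this with Step 1, with probability at least $0.9$ both cubes are interior and the protocol outputs $a^*$. In particular, it then determines $v_{k+1}$.

*Step 3: a large set exposes few pointers.* Fix the seed and two interior cubes. Until the last paragraph of the proof, probabilities are conditional on these. For an event $A$ that depends only on $\theta_p$, say that $A$ *exposes* $v$ if

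$$\Pr(f_p(v)\in U_v\mid A)>\gamma\quad\text{for some }U_v\subseteq V\text{ with }|U_v|\le M.$$

We claim that if $\Pr(A)>q^{-d/2}$, then $A$ exposes fewer than $M$ pointers.

Suppose that $M$ pointers are exposed, and let $N$ count those among them with $f_p(v)\in U_v$. Then $\mathbb E[N\mid A]>\gamma M\ge2d$ and $N\le M$, so $\Pr(N\ge d\mid A)\ge1/M$. By $d$-wise independence, $\Pr(N\ge d)\le M^d(M/q)^d$. Hence $\Pr(A)\le(M^3/q)^d\le q^{-d/2}$, which proves the claim.

*Step 4: one pointer per round.* The *state* after round $t$ consists of all answers so far, together with $v_1,\dots,v_t$. The profiles consistent with a state form a product set $A_1^t\times A_2^t$. Let $E_t$ be the event that $A^t_{p(t+1)}$ exposes $v_t$. The event $E_0$ does not occur, since $M/q\le\gamma$.

Condition on a state after round $t<k$ in which $E_t$ fails. The set $A^{t+1}_{p(t+2)}$ is determined by the answers of party $p(t+2)$ in round $t+1$. It is therefore independent of $v_{t+1}$, which depends only on the other party. Since $v_t$ is not exposed, $v_{t+1}$ falls in any given set of at most $M$ pointers with probability at most $\gamma$. By Step 3, the probability that $A^{t+1}_{p(t+2)}$ has mass above $q^{-d/2}$ and $E_{t+1}$ occurs is at most $\gamma$.

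Likewise, the output is determined by the final state. If $E_k$ fails, the output identifies $v_{k+1}$ with conditional probability at most $\gamma$.

Let $B=(d/4)\log q$. At most $2^Bq^k$ final states involve at most $B$ questions. Those of mass at most $q^{-d/2}$ have total mass at most $q^{d/4+k-d/2}\le q^{-d/8}$. Along the path to any final state of larger mass, all sets $A_p^t$ have mass above $q^{-d/2}$. A union bound now gives

$$\Pr\big(T_1+T_2\le B\text{ and the output identifies }v_{k+1}\big)\le(k+1)\gamma+q^{-d/8}\le0.2 .$$

Average over the seed and the cubes. By Step 2, $\Pr(T_1+T_2>B)\ge0.7$. Since $B\ge(n-1)L/(400k)$, the second claim follows. □

For $k=1$, every offline method needs $\Omega(nL)$ questions on this negotiation. OQS-n attains this order, because longest-edge bisection shrinks the diameter by a constant factor every $n$ steps [20]. Algorithm 1 with $b=1$ needs only $O(L+n\log(nL))$ comparisons in expectation. Once $L\ge n\log n$, online elicitation therefore saves a factor $\Omega(n)$.

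### B. The Cost of Comparisons

The term $n\log n$ cannot be removed by allowing more rounds.

**Theorem 3.** For all large $n$ there is a set $X$ of at most $2n^3+1$ deals with the following property, for either objective. Every comparison protocol whose regret is almost surely at most $n^{-1/2}$ asks at least $(\frac12-o(1))\,n\log n$ queries with probability $1-o(1)$.

*Proof.* Party 2 values every deal at 1, so both objectives reduce to the utility of party 1. Let $\tau=3\ln n/\sqrt n$, and draw $g_1,\dots,g_{n^3}$ independently and uniformly from $[-1,1]^n$. The vectors of party 1 are

$$x^0=\tfrac12\mathbf 1\qquad\text{and}\qquad x^0+\tfrac14(\pm g_j-2\tau\mathbf 1).$$

Write $Z_s=\{\theta\in\Delta:|\langle g_j,\theta\rangle|\le s\text{ for all }j\}$.

Since $\mathbb E\|\theta\|_2^2=2/(n+1)$, we have $\|\theta\|_2^2\le(\ln n)/n$ with probability $1-o(1)$. For each such $\theta$, Hoeffding's inequality bounds the probability of $\theta\notin Z_\tau$ by $2n^3n^{-4.5}$. So $\Pi(Z_\tau)=1-o(1)$ with probability $1-o(1)$ over the $g_j$.

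Put $\mu=(20\tau)^n$. Fix a polytope $K\subseteq\Delta$ with $\Pi(K)\ge\mu$. The symmetric body $J=\operatorname{conv}(K\cup-K)\subset\mathbb R^n$ has volume at least $\mu/n!$. The Blaschke–Santaló inequality [19] bounds the product of the volumes of $J$ and its polar $J^\circ$ by the squared volume of the unit ball, which is at most $(2\pi)^n/n!$. Hence

$$\Pr(g_j\in3\tau J^\circ)\le(3\pi\tau)^n/\mu\le2^{-n},$$

and so $K\subseteq Z_{3\tau}$ with probability at most $2^{-n^4}$.

Put $t=\lfloor\log(1/\mu)\rfloor-n=(\frac12-o(1))n\log n$ and $\zeta=\mu/(4nt)$. Call a polytope *rounded* if it is cut from $\Delta$ by at most $t$ inequalities $\langle u,\theta\rangle\ge0$ with $u\in(\zeta\mathbb Z\cap[-2,2])^n$. There are $2^{O(n^3\log^2n)}$ rounded polytopes. We can therefore fix the $g_j$ so that $\Pi(Z_\tau)=1-o(1)$ and every rounded polytope inside $Z_{3\tau}$ has mass below $\mu$.

Now fix $\theta_2$ and the seed, so that the protocol becomes a tree of comparisons for party 1. Let $K$ be the closure of a leaf that has positive mass, has depth at most $t$, and meets $Z_\tau$. By continuity, the leaf's deal has regret at most $n^{-1/2}<\tau/4$ throughout $K$. On $Z_\tau$ every deal other than $x^0$ has regret at least $\tau/4$. The deal is therefore $x^0$, and $K\subseteq Z_{3\tau}$.

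Normalize each nonvacuous inequality defining $K$ so that $\|u\|_\infty=1$. Each such $u$ has entries of both signs, so $w(\Delta,u)\ge1$. Round the entries down to multiples of $\zeta$. This gives a rounded polytope inside $K$, and by Lemma 1 it removes mass at most $4nt\zeta=\mu$. Hence $\Pi(K)<2\mu$.

There are at most $2^t$ such leaves. The probability of stopping within $t$ queries is thus at most $1-\Pi(Z_\tau)+2^{t+1}\mu=o(1)$. □

**Corollary 2.** There is an absolute constant $c>0$ such that (1) holds for either objective, all large $n$, all $0<\varepsilon\le n^{-1/2}$ and all $1\le k\le cn$.

*Proof.* Let $L=\log(1/\varepsilon)$. For the upper bound, apply (5) with $D=n$ and $b=\log(2/\varepsilon)/k$. An informed agent can ask for all weights to accuracy $\varepsilon/(2n)$, so $B_p(\varepsilon)=O(n(L+\log n))$. Since $\log L\le\log k+L/k\le\log n+L/k$, the additive term in (5) is $O(n\log n+nL/k)$.

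For the lower bound, suppose first that $L\ge C_0k\log n$. Theorem 2 gives $P\ge c_0nL/k-2L$, which is $\Omega(nL/k)$ for small $c$, and $n\log n=O(nL/k)$ in this range. Otherwise $nL/k=O(n\log n)$. Theorem 3 then gives $P=\Omega(n\log n)$, because its negotiation has $B_p(\varepsilon)=O(\log n)$. □

## V. Conclusion and Discussion

Every query of Algorithm 1 halves the posterior mass, as proposed in [1]. What connects these bits to negotiation performance is the direction of each cut. If the directions come from the deals still in contention, then no user answers many more queries than an informed agent would ask. Since no protocol can beat an informed agent, Theorem 1 also determines the expected communication cost of each individual negotiation in our model, up to the additive term in (5). Theorem 2 shows that the directions must be refreshed: in its range, each doubling of the number of rounds can only halve the worst-case excess, up to constant factors.

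The results have limits. The regret guarantee holds whenever the algorithm stops, but the query bounds hold in probability and in expectation. Because $O(n\log(mn/\varepsilon))$ comparisons per party always suffice, the savings concern exact optimization and accuracies beyond a fixed inverse polynomial in $n$. We count queries and make no claim about running time. We also assume truthful answers that can be pooled between rounds.

The order of $P(n,k,\varepsilon)$ for $k>cn$ remains open. It would also be valuable to know whether the informed benchmark can be approached with noisy answers, with nonzero reservation values, or under the egalitarian and Kalai–Smorodinsky solutions.
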